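# $N+d$ Instead of $Nd$: Rank-Based Complexity of Spherical and Quadratic Pareto Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known comparison-based cost of approximating the Pareto set of $d$ sphere functions in dimension $N$ has order $NdL$, where $L=\log(1/\varepsilon)$. This is the cost of treating the objectives one at a time. We show that the product becomes a sum when the algorithm uses the rank of each evaluated point in every objective. Assume $N,d\ge2$ and $L\ge C\log^4(Nd)$. With one offspring per generation and a population of size $\mu\ge d/N$, the number of evaluations needed is
$$\Theta\left(\frac{(N+d)L}{\log\min\{\mu+1,\,(N+d)L\}}\right).$$
The same bound holds for estimating the gradient directions of $d$ arbitrary smooth objectives at a noncritical point. For the Pareto set of convex quadratics with condition numbers at most $1/\varepsilon$, the complexity is $N$ times larger; there the lower bound requires $\varepsilon\le\varepsilon_0(N,d)$. For offspring sizes between $\max\{2,d/N\}$ and $1/\varepsilon$, we also determine the parallel speed-up within a polylogarithmic factor.

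### Categories and Subject Descriptors

G.1.6 [**Optimization**]: Global Optimization

### General Terms

Theory

## 1. INTRODUCTION

Comparison-based analysis [19, 4] bounds the runtime of an evolutionary algorithm by counting the outcomes of its selection steps. On wide families of multiobjective problems, the bounds are exponential in the number of objectives [17]. Working in the sphere model of [2], Teytaud [18] found that for $d\le N$ the whole Pareto set costs order $Nd\log(1/\varepsilon)$, which is attained by optimizing the objectives separately. He concluded that the number of conflicting objectives multiplies the runtime. He left open the cases of quadratic objectives and of large offspring populations.

The lower bounds of [18] concern selection steps that return a single ranking or a dominance verdict, and we do not dispute them. However, an evaluation returns $d$ values, so it ranks the new point $d$ times. These ranks are invariant under monotone rescaling of each objective, and the optimal algorithm of [18] itself compares points in individual objectives. So a basic question remains: must $d$ objectives cost $d$ times as much as one?

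This paper shows that they need not. Under the conditions in the abstract, the coefficient of $\log(1/\varepsilon)$ is governed by $N+d$ for spheres and by $N(N+d)$ for quadratics. Thus one evaluation can serve order $\min\{N,d\}$ objectives at once, and no more. The upper bounds hold for arbitrary positions of the optima, including degenerate ones. For $d\le N+1$ well-conditioned sphere centres, $(N+1+o(1))\log_2(1/\varepsilon)$ pairwise comparisons give the whole Pareto set. A single optimum already needs $(N-o(1))\log_2(1/\varepsilon)$.

For one objective, [16] has shown that a gradient direction costs $\Theta(N\log(1/\varepsilon))$ pairwise comparisons. Applied to each objective in turn, this again gives a factor $Nd$. Other single-objective comparison methods appear in [9, 13, 14]. The papers [3, 22] study the effect of several objectives in bandit problems, with finitely many alternatives and noisy feedback. We know of no earlier additive bound in our setting.

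Section 2 defines the algorithms and the problems. Section 3 gives a counting theorem that goes beyond the branching factor, and Section 4 derives the lower bounds. Section 5 proves the upper bounds. Section 6 discusses limitations.

## 2. RANK-BASED ALGORITHMS OF TYPE $(\mu+\lambda)$

The domain is $D=[0,1]^N$, and $N,d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $P_W$ for the orthogonal projection on $W$. Logarithms are in base 2. Implied constants are absolute unless a subscript says otherwise.

> **Algorithm 1.** Framework with objective-wise ranks ($\lambda\ge1$, $0\le\mu\le\infty$, $\mu+\lambda\ge2$).
>
> Draw a random seed and start with an empty population. In each of $G$ generations:
> 1. Choose $\lambda$ offspring in $D$.
> 2. For each objective $f_j$ and each pair $x,y$ among the population and the offspring, receive the sign of $f_j(x)-f_j(y)$.
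> 3. Keep at most $\mu$ of these points as the new population.
>
> Then output an answer. All choices may depend on the seed and on all signs received so far.

The runtime is the number $T=\lambda G$ of evaluations. Internal computation is not counted. With $\mu=\lambda=1$, any two points can be compared in all objectives using two evaluations; we call this a *pairwise comparison*. With $\mu=\infty$, the framework covers every algorithm that is invariant under increasing transformations of the individual objectives. See [5] for the role of this invariance.

Let $f_j=h_j\circ g_j$, where $h_j$ is an unknown strictly increasing function. We study three problems.

- **SPHERE.** Here $g_j(x)=\frac12|x-c_j|^2$ with $c_j\in D$. Output a set within Hausdorff distance $\varepsilon$ of the Pareto set.
- **QUAD.** The same task, with $g_j(x)=\frac12(x-c_j)^\top A_j(x-c_j)$, $c_j\in D$ and $I\preceq A_j\preceq\kappa I$. The bound $\kappa\in[2,1/\varepsilon]$ is known.
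- **GRAD.** Each $g_j$ has a $\beta$-Lipschitz gradient on $D$, and $|\nabla g_j(x)|\ge\gamma>0$ at a given point $x\in[\frac18,\frac78]^N$. The bounds $\beta,\gamma$ are known. Output every $\nabla g_j(x)/|\nabla g_j(x)|$ within $\varepsilon$.

For strictly convex $g_j$, the Pareto set consists of the minimizers over $D$ of $\sum_jw_jg_j$, as $w$ ranges over the probability simplex [10]. For spheres it is the convex hull of the centres. Put
$$L=\log\frac1\varepsilon,\qquad M=\begin{cases}N+d&\text{for SPHERE and GRAD,}\\ N(N+d)&\text{for QUAD.}\end{cases}$$
We assume throughout, for a sufficiently large absolute constant $C$, that
$$L\ge C\log^4(Nd).\tag{1}$$
In lower bounds for QUAD we also assume $\varepsilon\le\varepsilon_0(N,d)$.

## 3. COMPLEXITY LOWER BOUNDS

A pairwise comparison can have $2^d$ outcomes. The branching factor therefore cannot exclude that each comparison yields $d$ bits. We count whole runs instead, treating *the query points as unknowns*, together with the parameters of the objectives. The same device is used in [1] to count sign matrices of low rank.

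We use Warren's theorem [21] in the form given in [6]: $s\ge v$ polynomials of degree at most $k$ in $v$ real variables realize at most $(8eks/v)^v$ sign vectors in $\{-1,0,1\}^s$. After adding $v$ dummy polynomials, any $s$ polynomials of degree at most 3 realize at most
$$\bigl(66(1+s/v)\bigr)^v\tag{2}$$
sign vectors. The *transcript* of a run is the list of all signs received.

**Theorem 1 (Number of transcripts).** *Let $g_j=\phi(\cdot,\theta_j)$ with $\theta_j\in\mathbb R^p$, where $\phi$ is a polynomial of degree at most 3 in $(x,\theta)$. Fix the seed of an algorithm, and put $\nu=\min\{\mu+\lambda,T\}$. The number $Z$ of possible transcripts satisfies*
$$\log Z\le dT\log(2\nu),\tag{3}$$
$$\log Z\le 2T\log(\nu+1)+(NT+pd)\log\bigl(66(1+d\nu/N)\bigr),\tag{4}$$
$$\log Z\le pdG\log\bigl(66(1+\nu^2)\bigr).\tag{5}$$

**Proof:** In each objective, a new point is inserted into a known weak order on fewer than $\nu$ points. There are fewer than $2\nu$ ways to do so, which gives (3).

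For (4), number the evaluations $1,\dots,T$. The *schedule* of a run specifies which of them are dropped in each generation. List the positions of the dropped points, with an end mark after each generation. This encodes the schedule as a word of length at most $2T$ over $\nu+1$ symbols. Hence there are at most $(\nu+1)^{2T}$ schedules.

A schedule fixes at most $T\nu$ pairs $(a,b)$ of compared evaluations. Every transcript with this schedule is determined by a sign vector of the polynomials
$$\phi(x_a,\theta_j)-\phi(x_b,\theta_j).$$
These are at most $dT\nu$ polynomials in the $NT+pd$ variables $x_1,\dots,x_T,\theta_1,\dots,\theta_d$. Now (2) gives (4). The adaptive choice of the $x_a$ only restricts which sign vectors occur.

Bound (5) is the sign-pattern argument of [4]. Given the past, the points of a generation are fixed. Its outcome is then a sign vector of at most $d\nu^2$ polynomials in $pd$ variables. □

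## 4. RESULTS IN MULTIOBJECTIVE OPTIMIZATION

Theorem 1 applies with $p=N$ to spheres and to linear objectives, and with $p=N(N+3)/2$ to quadratics. Additive constants in $g_j$ are irrelevant. In each case $M=\Theta(p(1+d/N))$.

### 4.1 Packing numbers

For spheres with $d\le N$, the next estimate appears asymptotically in [18]. We need it with uniform constants and for all $d$.

**Lemma 2.** *For each of the three problems there are $2^{\Omega(pdL)}$ instances of the above polynomial form, no two of which have a common correct output.*

**Proof:** *GRAD.* Take $g_j(x)=\gamma\,\theta_j\cdot x$ with $|\theta_j|=1$. The unit ball of $\mathbb R^{N-1}$ contains at least $(2\varepsilon)^{-(N-1)}$ points at mutual distance greater than $2\varepsilon$. Lift them to a hemisphere, and choose each $\theta_j$ among them.

*SPHERE.* Let $o$ be the centre of $D$. Put
$$v_j=(\cos(2\pi j/d),\sin(2\pi j/d),0,\dots,0),\qquad a_j=o+v_j/4,\qquad r=1/(4d^2).$$
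Choose $c_j$ within distance $r$ of $a_j$. For $i\ne j$ we have $v_j\cdot(a_j-a_i)\ge\frac12\sin^2(\pi/d)\ge8r$. Hence $v\cdot(c_j-c_i)\ge5r>0$ whenever $|v-v_j|\le r$. For such $v$, the support function of the Pareto set equals $v\cdot c_j$.

Suppose that two such Pareto sets are at Hausdorff distance $\Delta$. Then $|v\cdot(c_j-c'_j)|\le2\Delta$ for all these $v$. Taking $v=v_j\pm r\omega$, where $\omega$ is the direction of $c_j-c_j'$, gives $|c_j-c'_j|\le2\Delta/r$. Each ball of radius $r$ contains at least $(r^2/4\varepsilon)^N$ points at mutual distance greater than $4\varepsilon/r$. We obtain $(64d^4\varepsilon)^{-Nd}$ instances with $\Delta>2\varepsilon$, which suffices by (1).

*QUAD.* For $N=2$, use spheres. Otherwise put $n=N-2$ and write $x-o=(s,y)\in\mathbb R^2\times\mathbb R^n$. Let $s_j=v_j/4$, viewed in $\mathbb R^2$. Fix $c\in\mathbb R^n$ with nonzero coordinates and $|c|\le1/4$. Fix a diagonal matrix $B^0$ with distinct entries $\alpha_l\in(1,2)$. Define
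$$2g_j=|s-s_j|^2+\begin{cases}|y|^2&j\text{ odd},\\(y-c)^\top B_j(y-c)&j\text{ even},\end{cases}$$
where each symmetric matrix $B_j$ lies in a small neighbourhood of $B^0$. The minimizer for weights $w$ is $(s(w),y(w))$, with $s(w)=\sum_jw_js_j$. We have $|y(w)|\le2|c|$, so the minimizer lies in $D$. Also, $y(w)$ is Lipschitz in $w$, uniformly over this family.

Consider two instances whose Pareto sets are at distance $\Delta$. Fix an even $j$, and let $w$ put weights $1-t$ and $t$ on $j-1$ and $j$. Some $w'$ satisfies
$$|s(w')-s(w)|\le\Delta,\qquad |y'(w')-y(w)|\le\Delta.$$
The segment $[s_{j-1},s_j]$ is a face of the polygon with vertices $s_1,\dots,s_d$. So $w'$ has mass $O_d(\Delta)$ outside $\{j-1,j\}$, and consequently $|w'-w|=O_d(\Delta)$. Therefore $y=y(w)$ and $y'=y'(w)$ differ by $O_{N,d}(\Delta)$.

Subtracting the equations $(1-t)y+tB_j(y-c)=0$ and $(1-t)y'+tB'_j(y'-c)=0$ gives
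$$t\,|(B_j-B_j')(c-y)|\le2|y-y'|.$$
Moreover, $c-y=\tau(\tau I+B_j)^{-1}c$ with $\tau=(1-t)/t$. Take $\tau=1,\dots,n$. For $B_j=B^0$, these $n$ vectors form the matrix $(c_l\tau/(\tau+\alpha_l))_{l,\tau}$. This is a rescaled Cauchy matrix, so it is invertible. Its inverse stays bounded on a small neighbourhood of $B^0$. Hence $\|B_j-B_j'\|=O_{N,d}(\Delta)$.

The matrices $B_j$ have $\lfloor d/2\rfloor n(n+1)/2\ge dN^2/27$ free entries. A grid of mesh $O_{N,d}(\varepsilon)$ in these entries proves the claim for $\varepsilon\le\varepsilon_0(N,d)$. □

### 4.2 Lower bounds on evaluations and generations

**Theorem 3.** *Put $\nu^*=\min\{\mu+\lambda,ML\}$. Under the assumptions of Section 2, an algorithm that solves one of the three problems with probability at least $1/2$ on every instance has*
$$T=\Omega\left(\frac{ML}{\log\bigl(\nu^*(1+d/N)\bigr)}\right),\qquad G=\Omega\left(\frac{L}{\log(\mu+\lambda)}\right).$$
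*If $d\le N(\mu+\lambda)$, then $T=\Omega(ML/\log\nu^*)$.*

**Proof:** Some seed succeeds on at least half of the instances of Lemma 2. These instances have different transcripts, so $\log Z=\Omega(pdL)$. The bound on $G$ follows from (5).

For $T$, we may assume $T\le ML$, so that $\nu\le\nu^*$. Then (3) gives $T=\Omega(pL/\log\nu^*)$. In (4), the term $pd\log(66(1+d\nu/N))$ is $O(pd\log(NdL))$. By (1), it is at most half of our lower bound on $\log Z$. Thus
$$NT\log\bigl(\nu^*(1+d/N)\bigr)=\Omega(pdL).$$
Adding the two bounds on $T$ proves the first claim. Finally, $d\le N(\mu+\lambda)$ implies $d/N\le\nu^*$. □

**Remark:** For SPHERE with $\mu=\lambda=1$, the bound $T=\Omega(ML)$ holds for every $d$ once $\varepsilon\le\varepsilon_0(N,d)$. Indeed, if $d>N$, replace the balls in Lemma 2 by smaller balls inside them, placed so that no hyperplane meets $N+1$ of them. A comparison then has at most $3^N$ outcomes, while there are still $\Omega_{N,d}(\varepsilon^{-Nd})$ instances.

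Table 1 collects these bounds and the upper bounds of the next section.

| Regime | Cost | Lower bound | Upper bound |
|---|---|---|---|
| $\lambda=1$, $\mu\ge d/N$ | $T$ | $\dfrac{ML}{\log\min\{\mu+1,ML\}}$ | same |
| $\lambda=1$, $\mu=\infty$ | $T$ | $\dfrac{ML}{\log(ML)}$ | same |
| $\mu\le\lambda$, $\max\{2,d/N\}\le\lambda\le1/\varepsilon$ | $G$ | $\left(1+\dfrac M\lambda\right)\dfrac L{\log\lambda}$ | $\left(1+\dfrac{M\Lambda^{3/2}}\lambda\right)\dfrac L{\log\lambda}$ |

**Table 1: Complexity up to absolute constants, under the assumptions of Section 2. Here $\Lambda=\log(2\min\{N,d\})$.**

## 5. UPPER BOUNDS ON THE COMPARISON-BASED COMPLEXITY

### 5.1 Well-conditioned spheres

The simplest case shows the mechanism. A simplex is described by the $N+1-d$ equations of its affine hull and by its $d$ facets. Each of these $N+1$ hyperplanes can be found at one bit of precision per comparison.

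**Proposition 4.** *Let $d\le N+1$, and let $Y$ be the matrix with rows $(c_j,1)$. Assume $\sigma_d(Y)\ge\sigma$ for a known $\sigma>0$. As $\varepsilon\to0$, SPHERE can be solved deterministically with $(N+1)L+O_{N,\sigma}(\log L)$ pairwise comparisons. Locating the optimum of a single sphere function within $\varepsilon$, with probability $1/2$, requires at least $NL-N-1$ comparisons.*

**Proof:** In this proof, constants depend on $N$ and $\sigma$. Comparing two points symmetric about a hyperplane tells on which side of it each $c_j$ lies. If the hyperplane misses the interior of $D$, no comparison is needed.

Locate each centre separately within $\xi=1/L$, using $O(\log L)$ comparisons, and let $\hat Y$ be the resulting estimate of $Y$. Form $B_0=[\hat Y^+\ H]$, where $\hat Y^+$ is the pseudo-inverse and $H$ is an orthonormal basis of $\ker\hat Y$. Then $\hat YB_0=[I\ 0]$, and $B_0$ and $B_0^{-1}$ are bounded.

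Let $u$ be column $i$ of $B_0$. Let $r=Yu$, with entry $i$ replaced by 0 if $i\le d$. We know a bound $\|r\|_\infty\le\rho=O(\xi)$. One comparison gives the signs of all entries of $r$. Put $\tilde r_j=\pm\rho/2$ accordingly for $j\neq i$, and $\tilde r_i=0$ if $i\le d$. Replace $u$ by $u-\hat Y^+\tilde r$. The new bound on $\|r\|_\infty$ is $(\frac12+O(\xi))\rho$. After $\lceil L\rceil$ steps it is $O(\varepsilon/L)$.

Doing this for all $N+1$ columns gives a matrix $B=B_0+O(\xi)$. Row $j$ of $YB$ equals $(1+O(\xi))e_j^\top$ up to an error $O(\varepsilon/L)$. Normalizing the last entry of row $j$ of $B^{-1}$ therefore gives $c_j$ within $O(\varepsilon/L)\le\varepsilon$.

For the lower bound, draw the centre uniformly from $D$ and fix the seed. Outside a null set, $t$ comparisons produce at most $2^t$ transcripts. Each is successful on a set of volume at most $(2\varepsilon)^N$. Thus $2^t(2\varepsilon)^N\ge1/2$. □

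### 5.2 Locating many points with shared readings

In general, the unknown points may be nearly affinely dependent at many different scales. We treat this difficulty in an abstract problem.

Points $z_1,\dots,z_d$ are hidden in the unit ball of $\mathbb R^n$. Write $[t]=\max\{-1,\min\{1,t\}\}$, and fix $0<\eta\le2^{-20}$. A *reading* of an affine function $\ell$ returns, for every $j$, a number within $\eta$ of $[\ell(z_j)]$. The errors may be adversarial. For $\delta\in(0,1)$, put
$$R(\delta)=\left\lceil\frac{\log(1/\delta)}{\log(1/\eta)}\right\rceil.$$

The first lemma is a version of a standard fact on hyperplane tessellations; see [12].

**Lemma 5.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be affine and let $k\ge1$ be an integer. With $O(km)$ nonadaptive readings one finds, for every $j$ with $|\Phi(z_j)|\le1$, a point of the unit ball within $\eta/k$ of $\Phi(z_j)$.*

**Proof:** Slabs in $\mathbb R^m$ have VC-dimension $O(m)$. By [20], there is a multiset of $O(m)$ vectors $u$ in which the frequency of every slab is within $0.1$ of its standard Gaussian measure.

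Let $|y|\le1$ and $h\ne0$. The events $|u\cdot y|>1$ and $|u\cdot h|\le|h|/4$ have Gaussian probabilities below $0.32$ and $0.2$. So some $u$ in the multiset avoids both.

Read the functions $8k\,u\cdot\Phi(z)-i$, for all these $u$ and all integers $|i|\le8k$. Let $y=\Phi(z_j)$, and output any $y'$ in the unit ball that is consistent with the readings for $j$. If $y'\ne y$, choose $u$ as above for $h=y-y'$, and choose $i$ with $|8k\,u\cdot y-i|\le1/2$. The clipped values at $y$ and $y'$ differ by at most $2\eta<1/2$, so neither value is altered by clipping. Hence $2k|h|\le8k|u\cdot h|\le2\eta$. □

The next lemma handles all degeneracies in parallel, at the price of a logarithmic factor.

**Lemma 6.** *Put $\Lambda=\log(2\min\{n,d\})$. All points can be located within $\delta$ in $R(\delta)$ rounds, each consisting of $O(n+d\Lambda^{3/2})$ nonadaptive readings.*

**Proof:** Suppose that estimates with $|\hat z_j-z_j|\le\rho$ are known. Initially $\hat z_j=0$ and $\rho=1$. We show that one round replaces $\rho$ by $\eta\rho$.

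Split the indices into $\lceil d/n\rceil$ groups of size at most $n$. Build a balanced binary tree on each group, with single indices as leaves. For a node $S$, let $V_S$ be the direction space of the affine hull of $\{\hat z_j:j\in S\}$. Put $W_S=V_S^\perp$ if $S$ is a root, and $W_S=V_{S'}\cap V_S^\perp$ if $S$ has parent $S'$. For each $j$, the spaces $W_S$ with $S\ni j$ form an orthogonal decomposition of $\mathbb R^n$.

The projection $P_{W_S}\hat z_j$ is the same point $o_S$ for all $j\in S$. So the affine map $(P_{W_S}z-o_S)/\rho$ sends all $z_j$ with $j\in S$ into the unit ball of $W_S$. Apply Lemma 5 to this map, with $k=2$ at the roots and $k=\lceil2\sqrt\Lambda\rceil$ elsewhere. There are at most $\Lambda$ levels below a root. The new squared error is therefore at most $\eta^2\rho^2(\frac14+\frac14)$.

The roots cost $O(n+d)$ readings. On each other level the dimensions of the $W_S$ sum to at most $2d$, since $\dim W_S\le|S'|$. This gives the stated cost. □

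To remove the logarithmic factor from the leading term, we show that order $m$ readings per scale always dispose of order $m$ points or order $m$ dimensions. The proof uses three familiar tools: space dilation [15], of which a relative appears in point location [8]; maximal-volume submatrices [7]; and iterative refinement [11].

**Lemma 7.** *Let $m\ge8$, and let finitely many points $y_j$ be hidden in the unit ball of $\mathbb R^m$. With $O(m(R(\delta)+\log^3m))$ readings, one can either*

1. *locate at least $m/16$ of the points within $\delta$, or*
2. *find a subspace $W$ with $\dim W\ge m/5$ and $|P_Wy_j|\le\delta$ for all $j$.*

**Proof:** Put $k=\lfloor m/8\rfloor\ge m/16$, $\theta=\eta^{1/4}$ and $b=1/(4\theta)$. Then $b\ge8$ and $b\ge\eta^{-1/8}$. Let $t=\lceil6\log(1/\delta)/\log b\rceil$, so that $t=O(R(\delta))$.

*Step 1: dilation.* We maintain an invertible matrix $U$ with $|Uy_j|\le1$ for all $j$, starting from $U=I$. Perform the following round at most $t$ times.

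By Lemma 5, use $O(m)$ readings to find points $a_j$ in the unit ball with $|a_j-Uy_j|\le\eta$. Greedily select points $a_j$, each at distance greater than $\theta$ from the linear span of those already selected. If $4k$ points are selected, go to Step 2.

Otherwise the selected points span a space $V$ of dimension less than $m/2$, and $|P_{V^\perp}Uy_j|\le2\theta$ for all $j$. Replace $U$ by
$$\left(\tfrac12P_V+bP_{V^\perp}\right)U.$$
The invariant is preserved, because the two new components of $Uy_j$ each have norm at most $1/2$. The new factor has norm at most $b$, inverse of norm at most 2, and determinant at least $(b/2)^{m/2}\ge b^{m/3}$.

If all $t$ rounds end this way, then $\|U\|\le b^t$ and $\det U\ge b^{tm/3}$. Let $s$ be the number of singular values of $U$ exceeding $b^{t/6}$. Then $m/3\le s+(m-s)/6$, so $s\ge m/5$. Let $W$ be spanned by the corresponding right singular vectors. We have $|P_Wy_j|\le b^{-t/6}\le\delta$, which is outcome 2.

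*Step 2: a well-conditioned subset.* Let $A$ have the $4k$ selected points $a_j$ as rows, and let $X$ have the corresponding true rows $Uy_j$. The singular values of $A$ have product at least $\theta^{4k}$, and their squares sum to at most $4k$. By the arithmetic-geometric mean inequality, the largest $2k$ of them have product at most $2^k$. Hence $\sigma_{2k}(A)\ge\theta^2/\sqrt2$.

The matrix $A-X$ has squared Frobenius norm at most $4k\eta^2$, so $\sigma_{k+1}(A-X)\le2\eta$. Weyl's inequality gives
$$\sigma_k(X)\ge\sqrt{\eta/2}-2\eta\ge\eta.$$

Project the rows of $X$ on its top $k$ right singular directions, and consider $k$ projected rows of maximal volume. By Cramer's rule, every projected row is a combination of these with coefficients in $[-1,1]$. The $4k\times k$ coefficient matrix has norm at most $2k$. So some $k$ rows of $X$ form a matrix with $\sigma_k\ge\eta/(2k)\ge4\eta/m$.

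Use Lemma 6 to locate the $4k$ rows of $X$ within
$$\xi=\eta^2/(4m^4).$$
As $R(\xi)=O(\log m)$, this takes $O(m\log^3m)$ readings. Since $\sqrt k\,\xi\le\eta/m$, we can now choose $k$ estimated rows forming a matrix $\hat Y$ with $\sigma_k(\hat Y)\ge\eta/m$. Let $Y$ be the matrix of the corresponding true rows.

*Step 3: refinement.* Let $H$ be an orthonormal basis of $\ker\hat Y$, and put $B_0=[\hat Y^+\ H]$. Then $\hat YB_0=[I\ 0]$ and $\|\hat Y^+\|\le m/\eta$. The rows of $B_0^{-1}$ are those of $\hat Y$ and $H^\top$, so $\|B_0^{-1}\|\le2\sqrt m\le m$.

Let $u$ be a column of $B_0$, and let $\chi$ be the matching column of $[I\ 0]$. The residual $r=Yu-\chi$ satisfies $\|r\|_\infty\le\rho$ with $\rho=\rho_0:=\xi m/\eta$. Read the two affine functions
$$y\mapsto\frac{u\cdot Uy}{\rho},\qquad y\mapsto\frac{u\cdot Uy-1}{\rho}.$$
Since the entries of $\chi$ are 0 or 1, these readings give $\tilde r$ with $\|\tilde r-r\|_\infty\le\eta\rho$. Replace $u$ by $u-\hat Y^+\tilde r$. This step has length at most $m^{3/2}\rho/\eta$. The new residual is
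$$r-\tilde r-(Y-\hat Y)\hat Y^+\tilde r.$$
Its entries are at most $\eta\rho+\xi m^{3/2}\rho/\eta\le2\eta\rho$ in absolute value. We can therefore repeat the step with $\rho$ replaced by $2\eta\rho$.

Do this for every column until $\rho\le\delta\,2^{-t}/(2m^{3/2})$. It takes $O(R(\delta)+\log m)$ steps per column. Let $B$ be the final matrix. Each column has moved by at most $2m^{3/2}\rho_0/\eta$, so
$$\|B-B_0\|\le2\xi m^3/\eta^2=1/(2m),\qquad\|B^{-1}\|\le2m.$$
The entries of $YB-[I\ 0]$ are at most $\rho$ in absolute value. Thus the first $k$ rows of $B^{-1}$ approximate the rows of $Y$ within $2m^{3/2}\rho$. Finally $\|U^{-1}\|\le2^t$, so $k$ of the points $y_j$ are located within $\delta$. This is outcome 1. □

**Theorem 8 (Simultaneous location).** *Any $d$ points hidden in the unit ball of $\mathbb R^n$ can be located within $\delta$, deterministically, with*
$$O\bigl((n+d)(R(\delta)+\log^3(2n))\bigr)$$
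*readings.*

> **Algorithm 2.** Simultaneous location.
>
> Set $E=\mathbb R^n$, $J=\{1,\dots,d\}$ and $\delta'=\delta/(n+1)$.
>
> While $J\ne\emptyset$ and $\dim E\ge8$, apply Lemma 7 with precision $\delta'$ to the points $P_Ez_j$, $j\in J$:
> - In outcome 1, output the estimates obtained and remove their indices from $J$.
> - In outcome 2, replace $E$ by $E\cap W^\perp$.
>
> Locate the remaining projections within $\delta'$ by Lemma 6.

**Proof:** An iteration with $\dim E=m$ decreases $\dim E+|J|$ by at least $m/16$. So the values of $m$ over all iterations sum to at most $16(n+d)$. The last line takes $O(dR(\delta'))$ readings. Since $R(\delta')=O(R(\delta)+\log(2n))$, the stated cost follows.

Each point loses at most $n$ components, each of norm at most $\delta'$. Its remaining projection is found within $\delta'$. The total error is at most $\delta$. □

### 5.3 From readings to ranks

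As in [9, 16], we obtain ratios of directional derivatives from comparisons of nearby points. Here a single set of reference points, the *ruler*, serves all objectives at all scales. Put $K_0=2^{22}+1$.

**Lemma 9.** *Let $K\ge K_0$. With probability at least $1-\delta$, GRAD with precision $\delta$ reduces to locating $d$ points of the unit ball of $\mathbb R^N$ within $\delta^2/(2d\sqrt N)$. Each reading has accuracy $\eta=4/(K-1)$, and is obtained by ranking one new point against a fixed ruler of $K$ points.*

**Proof:** Draw a uniform unit vector $e$. Put $\tau=\delta/(d\sqrt N)$ and $s_j=e\cdot\nabla g_j(x)$. A coordinate of $e$ lies in $(-\tau,\tau)$ with probability at most $\sqrt N\tau$. So, with probability at least $1-\delta$, we have $|s_j|\ge\tau|\nabla g_j(x)|$ for all $j$. Assume this, and define
$$z_j=\tau\nabla g_j(x)/s_j,\qquad\text{so that}\quad\tau\le|z_j|\le1.$$
The sign of $s_j$ and an estimate of $z_j$ within $\delta\tau/2$ give the gradient direction within $\delta$.

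Let $-1=t_1<\dots<t_K=1$ be marks with spacing $\Delta=2/(K-1)$. The ruler consists of the points $x+ht_ie$, for a small $h>0$. To read $\ell(z)=u\cdot z-a$, put $v=\tau u-ae$ and evaluate $x+hv$. Since $\nabla g_j(x)\cdot v=s_j\ell(z_j)$,
$$\bigl|g_j(x+hv)-g_j(x+ht_ie)-hs_j(\ell(z_j)-t_i)\bigr|\le\tfrac12\beta h^2(|v|^2+1).$$
Take $h$ so small that all points lie in $D$ and $\beta h(|v|^2+1)<\tau\gamma\Delta$. Comparing the two ends of the ruler then gives the sign of every $s_j$. Comparing $x+hv$ with the $i$th ruler point gives the sign of $\ell(z_j)-t_i$ whenever $|\ell(z_j)-t_i|>\Delta$.

For each $j$, return the largest mark judged to be below $\ell(z_j)$, or $-1$ if there is none. This number is within $2\Delta=\eta$ of $[\ell(z_j)]$.

One value of $h$ can be fixed in advance. Indeed, the location algorithms are deterministic, make boundedly many readings, and receive answers from a finite grid. They can therefore request only finitely many functions $\ell$. If the answers are ever inconsistent, we stop with an arbitrary output. □

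### 5.4 The whole Pareto set

**Lemma 10.** *With failure probability at most $\varepsilon/2$, QUAD reduces to GRAD at $2N+1$ points, and SPHERE reduces to GRAD at 3 points. The points are chosen in advance. The required precision $\delta$ satisfies $\log(1/\delta)=O(L)$ and $(2N+1)\delta\le\varepsilon/2$.*

**Proof:** Put $\gamma=\varepsilon/(32d)$ and $\Gamma=\kappa N/\gamma$, with $\kappa=1$ for spheres. Let $\delta$ be a small absolute constant times $\varepsilon\Gamma^{-5}$.

Draw $x_0$ uniformly from $[\frac38,\frac58]^N$. With probability at least $1-16d\gamma=1-\varepsilon/2$, the first two coordinates of every $x_0-c_j$ have absolute value at least $\gamma$. Then each $x_0-c_j$ is at distance at least $\gamma$ from every coordinate axis. We use the points $x_0$ and $x_0\pm e_i/4$.

Fix an objective, drop its index, and fix $i$. Put $u=A(x_0-c)$ and $q=Ae_i/4$. The gradients at $x_0$ and $x_0\pm e_i/4$ are $u$ and $u\pm q$. Their norms lie in $[\gamma,\kappa\sqrt N]$. Call their directions $n_0$ and $n_\pm$.

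Since $A\succeq I$, the area $|u\wedge q|$ is at least $\gamma/4$. Hence
$$|n_+\wedge n_-|=\frac{2|u\wedge q|}{|u+q|\,|u-q|}\ge\frac{\gamma}{2\kappa^2N}.$$
The matrix $[n_+\ n_-]$ therefore has $\sigma_2\ge\Gamma^{-2}$. With $\alpha_\pm=|u\pm q|/|u|\le\Gamma$, we have
$$2n_0=\alpha_+n_++\alpha_-n_-,\qquad Ae_i/|u|=2(\alpha_+n_+-\alpha_-n_-).$$
Solve the first equation by least squares, using the estimated directions. This gives $\alpha_\pm$ within $O(\Gamma^3\delta)$. The second equation then gives column $i$ of $A/|u|$ within $O(\Gamma^3\delta)$. For spheres, $A/|u|$ is a multiple of the identity, so $i=1$ is enough.

Symmetrize the estimated matrix, and take the estimate of $n_0$ as the gradient at $x_0$. We obtain a quadratic $\hat g$ with
$$\bigl|\nabla\hat g-\nabla g/|u|\bigr|=O(N\Gamma^3\delta)=O(\Gamma^4\delta)\quad\text{on }D.$$

For weights $w$, let $y$ minimize $F=\sum_jw_jg_j/|u_j|$ over $D$, and let $\hat y$ minimize $\hat F=\sum_jw_j\hat g_j$ over $D$. The function $F$ is $\Gamma^{-1}$-strongly convex. The two first-order optimality conditions give
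$$\Gamma^{-1}|\hat y-y|^2\le\bigl(\nabla F(\hat y)-\nabla\hat F(\hat y)\bigr)\cdot(\hat y-y).$$
So $|\hat y-y|=O(\Gamma^5\delta)\le\varepsilon$. Positive rescaling of the objectives does not change the Pareto set. The set of all $\hat y$ is therefore a correct output. □

**Theorem 11.** *Under (1), each of SPHERE, QUAD and GRAD can be solved with probability at least $1-\varepsilon$ within the following budgets.*

1. *For $\lambda=1$ and any $1\le\mu\le\infty$,*
$$T=O\left(\frac{ML}{\log\min\{\mu+1,ML\}}\right).$$
2. *For $2\le\lambda\le1/\varepsilon$ and any $\mu$, with $\Lambda=\log(2\min\{N,d\})$,*
$$G=O\left(\left(1+\frac{M\Lambda^{3/2}}{\lambda}\right)\frac L{\log\lambda}\right).$$

**Proof:** By Lemmas 9 and 10, we must solve $P$ location problems in $\mathbb R^N$, each with precision $2^{-O(L)}$. Here $P$ is 3 for SPHERE, $2N+1$ for QUAD and 1 for GRAD, so $P(N+d)=O(M)$. The total failure probability is at most $\varepsilon$.

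For part 1, take
$$K=\max\bigl\{K_0,\ \min\{\mu,\lceil\sqrt{ML}\,\rceil\}\bigr\},$$
and solve the $P$ problems in turn. If $K\le\mu$, keep the ruler in the population; each reading then costs one evaluation. Otherwise $K=K_0$, and a reading costs $O(1)$ pairwise comparisons. By Theorem 8, the total cost is
$$O\left(PK+M\left(\frac L{\log K}+\log^3(2N)\right)\right).$$
We have $\log K=\Omega(\log\min\{\mu+1,ML\})$ and $PK=O(M\sqrt L)$. By (1), both $\sqrt L$ and $\log^3(2N)$ are $O(L/\log(ML))$. This proves part 1.

For part 2, take $K=\max\{K_0,\lfloor\sqrt\lambda\rfloor\}$ and run Lemma 6 on the $P$ problems simultaneously. There are $O(L/\log\lambda)$ rounds. Each has $Q=O((N+d)\Lambda^{3/2})$ nonadaptive readings per problem.

If $\lambda<2K$, then $\lambda=O(1)$, and one pairwise comparison per generation suffices. Otherwise, divide the readings into blocks, each made of one ruler and at most $K$ further points. A generation holds at least $\lambda/(4K)$ blocks. So a round takes $O(1+P(K+Q)/\lambda)$ generations. Finally, $PQ=O(M\Lambda^{3/2})$ and
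$$PK/\lambda=O(P/\sqrt\lambda)=O(1+P^2/\lambda)=O(1+M/\lambda).\qquad\square$$

## 6. CONCLUSIONS AND DISCUSSION

Theorems 3 and 11 give the bounds of Table 1. For spheres and quadratics, the multiplicative cost of conflicting objectives comes from merging their ranks or from treating them separately. For $d\le N$ spheres, dominance comparisons need $\Omega(NdL)$ queries [18], whereas $O(NL)$ objective-wise comparisons suffice. Beyond $N$ objectives the cost grows linearly in $d$, up to logarithms, even with an unlimited archive. In the range of Table 1, parallel speed-up is essentially linear until $\lambda$ reaches $M$, and logarithmic afterwards.

These results assume exact comparisons, and evaluations that return all objectives at once. The algorithms of Theorem 11 use very small steps and have large constants. The additive bound for the *whole Pareto set* uses the quadratic form of the objectives; for general smooth objectives we prove it only for gradient directions.

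Three gaps remain:

- When $d>N(\mu+\lambda)$, the general lower bound has an extra $\log(d/N)$ in its denominator. We removed it only for pairwise comparisons of spheres at small $\varepsilon$.
- The parallel bounds differ by at most a factor $O(\Lambda^{3/2})$.
- The threshold $\varepsilon_0(N,d)$ in the quadratic lower bound is not explicit.
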